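\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{The expressive power of stable marriage\\ with ties and restricted edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A standard way to solve a complicated matching market is to replace each complicated agent by a piece of a stable marriage instance. We determine which choice functions can be implemented by such bipartite gadgets, with no limit on their size. Weak, strong and super-stability, combined with forced, forbidden or free edges, give nine models. The four in which the existence of a stable matching is NP-complete implement every consistent choice function. The other five implement the same functions as ordinary marriage, and we characterize these functions by an uncrossing identity.

The characterization leads to two impossibility theorems for two-sided markets of substitutable, size-monotone agents. First, for every $k=7,11,15,\dots$ there is a greedy choice function of a graphic matroid on $k$ contracts that cannot be built from men, women and agents with fewer than $k$ contracts. Hence these markets have no finite set of building blocks. Second, there are gross-substitutes choice functions that cannot be built even if greedy agents of all matroids are added to any given finite set of building blocks. No result depends on a complexity assumption.
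\end{abstract}

\section{Introduction}

An instance of the \emph{stable marriage problem}~\cite{GS62} is a bipartite graph of men and women in which every vertex ranks its incident edges. A matching is \emph{stable} if no edge outside it is preferred by both of its ends. When rankings contain ties, one distinguishes weak, strong and super-stability~\cite{Irv94}. Edges may also be restricted: a \emph{forced} edge has to be used, a \emph{forbidden} edge must not be used, and a \emph{free} edge is allowed to block. Cseh and Heeger~\cite{CH20} completed the complexity classification of the nine combinations. The existence of a stable matching is NP-complete in four of them and decidable in polynomial time in five.

Ties and restrictions are modelling tools, so it is natural to ask what each combination is able to model. Consider a hospital that selects a subset $C(S)$ from any set $S$ of offered contracts. If it simply takes the best $q$ offers, then it can be replaced by $q$ women~\cite{GS85}, and the algorithms and structure theory of stable marriage carry over. Which other hospitals can be replaced by a gadget made of men and women? Do the five tractable combinations allow more? If some well-behaved hospitals remain out of reach, would a few additional kinds of agents suffice?

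In this paper we answer these three questions.

\subsection{Literature review}

\paragraph{Ties and restricted edges.}
Under weak stability, forced edges~\cite{MIIMM02} and forbidden edges~\cite{Sco05,CH20} make the existence problem NP-complete. Under strong and super-stability both are tractable~\cite{Kun18,FIM07}, but free edges lead to NP-completeness~\cite{CH20}.

\paragraph{Choice functions.}
Much of the theory of stable marriage extends to agents whose choice functions are substitutable and size-monotone~\cite{AG03,Fle03,HM05}. Greedy choice in a matroid~\cite{Fle03} is a central example. Capacities can be removed by gadgets~\cite{GS85,CF05}. Neme and Oviedo~\cite{NO24} pass from path-independent choice functions to a one-to-one market, with a stability notion adapted to that market. The number of substitutable, size-monotone functions is doubly exponential~\cite{FZ20}. This rules out small gadgets for most of them, but says nothing about gadgets of arbitrary size.

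\paragraph{Building blocks for valuations.}
The closest earlier work concerns markets with money and quasi-linear utilities. Ostrovsky and Paes Leme~\cite{OPL15} showed that the endowed assignment valuations of Hatfield and Milgrom~\cite{HM05} do not exhaust gross substitutes, using the graphic matroid of $K_4$. They conjectured that matroids generate all gross substitutes, which Husi\'c et al.~\cite{HLSV22} refuted. Our Theorems~\ref{th:prime} and~\ref{th:ring} are ordinal counterparts of these results. An ordinal gadget has more freedom: it need only reproduce choices, not values, and its internal agents need not be quasi-linear. Our proofs are different from theirs.

\paragraph{Techniques.}
We build on the view of a marriage instance as a network of comparators, due to Subramanian~\cite{Sub94} and developed by Feder~\cite{Fed92}. Lemma~\ref{le:levels} is the familiar auction argument~\cite{DGS86,Kav14}. Our smallest obstruction is the expression in Ingleton's inequality~\cite{Ing71}; expressions related to the larger ones occur in information theory~\cite{MMRV02}. The two cones that we compare are known in probability from the supermodular and the concordance order~\cite{Joe90}. Inequalities preserved by gadgets are also used to study expressibility in valued constraint satisfaction~\cite{ZCJ09}.

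\subsection{Our contributions}

Call a choice function \emph{classical} if a gadget without ties and restricted edges implements it. In Section~\ref{se:table} we show that expressive power splits the nine models exactly as computational complexity does; see Table~\ref{ta:results}.

\begin{table}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & weak & strong & super\\ \hline
forbidden & NP-complete & polynomial & polynomial\\
 & \textbf{all consistent} & \textbf{classical} & \textbf{classical}\\ \hline
forced & NP-complete & polynomial & polynomial\\
 & \textbf{all consistent} & \textbf{classical} & \textbf{classical}\\ \hline
free & always exists & NP-complete & NP-complete\\
 & \textbf{classical} & \textbf{all consistent} & \textbf{all consistent}\\ \hline
\end{tabular}
\smallskip
\caption{The complexity of the existence problem, as collected in~\cite{CH20}, and in bold the choice functions implementable by bipartite gadgets (Theorem~\ref{th:table}).}
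\label{ta:results}
\end{table}

In Section~\ref{se:char} we attach to a choice function an integer vector, its \emph{defect}, which is additive when agents are joined into a market. A function is classical if and only if its defect is a sum of uncrossings (Theorem~\ref{th:char}). A classical function on $k$ contracts has a gadget with $O(k4^k)$ vertices, so the property is decidable.

In Section~\ref{se:blocks} we allow arbitrary substitutable, size-monotone agents inside a gadget. We find greedy functions of graphic matroids that cannot be assembled from smaller agents together with classical agents of any size (Theorem~\ref{th:prime}). The smallest has seven contracts. We then find gross-substitutes functions that require a large agent who is not greedy in any matroid (Theorem~\ref{th:ring}).

All these statements concern the local replacement of one agent by a two-sided gadget. They do not restrict reductions that inspect the whole market.

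\section{Preliminaries}

Graphs are bipartite and may have parallel edges, except for the graphs that define matroids. Every vertex prefers any incident edge to being unmatched. An edge outside a matching blocks it \emph{weakly} if both ends strictly prefer the edge, \emph{strongly} if both weakly prefer it and at least one strictly, and in the \emph{super} sense if both weakly prefer it. A \emph{solution} is a matching that contains all forced edges and no forbidden edge, and is blocked only by free edges. With strict lists and no restrictions, stable matchings exist and all cover the same vertices~\cite{GS62,GS85}; this also holds with parallel edges~\cite{Fle03}. We refer to the latter fact as the Rural Hospitals Theorem.

A \emph{choice function} on a set $T$ of $k$ contracts assigns to each $S\subseteq T$ a subset $C(S)\subseteq S$. It is
\begin{itemize}
\item \emph{consistent} if $C(S)\subseteq S'\subseteq S$ implies $C(S')=C(S)$;
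\item \emph{substitutable} if $S'\subseteq S$ implies $S'\setminus C(S')\subseteq S\setminus C(S)$;
\item \emph{size-monotone} if $S'\subseteq S$ implies $|C(S')|\le |C(S)|$.
\end{itemize}
We say \emph{admissible} for substitutable and size-monotone. Given a matroid on $T$ and a linear order, the \emph{greedy} function scans $S$ in that order and keeps each element that preserves independence. A function is \emph{gross-substitutes} if $C(S)$ is always the unique maximizer, among the subsets of $S$, of a fixed M$^\natural$-concave function $2^T\to\mathbb R\cup\{-\infty\}$; see~\cite{FY03,Mur03}. Both kinds are admissible~\cite{Fle03,MY15}.

\begin{definition}
A \emph{gadget} $H$ is a marriage instance with one \emph{port} for each $t\in T$. A port is an unrestricted edge with only one end, a woman, who ranks it among her other edges. For $S\subseteq T$, the instance $H[S]$ arises by deleting the ports outside $S$ and giving each port in $S$ a new man of degree one. The gadget \emph{implements} $C$ if every $H[S]$ has a solution, and every solution of $H[S]$ uses exactly the ports in $C(S)$.
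\end{definition}

A gadget that is to replace a hospital in every market must pass this test, because the new men are themselves a possible set of applicants.

\section{Ties and restricted edges}
\label{se:table}

We begin with a device for simulating indifference. Let $G$ be a graph with at most $n$ men, and give each man $u$ a \emph{budget} $\beta_u$ that is a positive multiple of $n$. The \emph{auction} on $G$ replaces each edge $uw$ by copies of \emph{levels} $1,\dots,\beta_u$. Men prefer lower levels, women prefer higher levels, and copies of equal level are ordered arbitrarily.

\begin{lemma}\label{le:levels}
A stable matching of the auction is a maximum matching of $G$. If the budgets are distinct, then the matched men form the greedy basis, by decreasing budget, of the transversal matroid of $G$ on the men.
\end{lemma}

\begin{proof}
Let $u_0,w_1,u_1,\dots,w_j$ be an alternating path in $G$ from an unmatched man $u_0$ of budget $\beta$. Note that $j\le n$. We claim that $w_l$ is matched at level at least $\beta-l+1$. For $w_1$ this holds because the level-$\beta$ copy of $u_0w_1$ does not block. If $l<j$ and $u_lw_l$ has level $\lambda\ge\beta-l+1\ge2$, then $u_l$ prefers the copy of $u_lw_{l+1}$ of level $\lambda-1$, so $w_{l+1}$ is matched at level at least $\lambda-1$.

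Thus there is no augmenting path. Moreover, every man reachable from $u_0$ has budget more than $\beta-n$, and hence at least $\beta$. These men, including $u_0$, outnumber their neighbours. With distinct budgets, $u_0$ is therefore spanned by matched men of larger budget. \qed
\end{proof}

\begin{theorem}\label{th:table}
Allow ties in the preference lists.
\begin{enumerate}
\item Under weak stability with free edges, and under strong or super-stability with forced and forbidden edges, gadgets implement exactly the classical choice functions.
\item Under weak stability with forced edges, under weak stability with forbidden edges, and under strong or super-stability with free edges, gadgets implement exactly the consistent choice functions.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $H$ implement $C$. In the weak case, break the ties and make the free edges unrestricted. Every stable matching of the resulting instance is a solution of the original one, so $C$ is classical.

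In the other cases, each $H[S]$ has a strongly stable matching $M$ that uses exactly the ports in $C(S)$. Let $n\ge 1$ bound the number of men of $H$. Form $H'$ by dropping all restrictions and replacing every edge other than a port by copies of levels $1,\dots,n$. Keep all strict preferences. Within a tie, put the ports first and order the copies as in the auction.

Let $G$ be the graph on the vertices covered by the non-port edges of $M$, consisting of the edges that both ends rank equal to their edge in $M$. It has a perfect matching, so by Lemma~\ref{le:levels} its auction has a perfect stable matching. Add the ports in $C(S)$ to obtain a matching $M'$ of $H'[S]$. Every vertex is matched in the same tie as in $M$, or is unmatched in both.

By strong stability, every edge of $H[S]$ either has an end that strictly prefers $M$, or is ranked equal to $M$ by both ends. Edges of the first kind, which include the unused ports, cannot block $M'$. A non-port edge of the second kind either lies in $G$ or ends at a woman holding a port from the same tie, so its copies do not block either. Hence $M'$ is stable, and $H'$ implements $C$ by the Rural Hospitals Theorem.

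\smallskip\noindent\emph{Part 2.} Deleting unused ports preserves a solution, so consistency is necessary. Now let $C$ be consistent.

\paragraph{Two primitives.} All four models can make a vertex $v$ \emph{obligatory}, that is, require it to be matched by one of its present edges. Append a new vertex $v'$ to the end of the list of $v$, and add a new vertex $v''$ adjacent only to $v'$. Under weak stability, let $v'$ prefer $v$ to $v''$, and either forbid $vv'$ or force $v'v''$. Under strong or super-stability, let $v'$ be indifferent between $v$ and $v''$. If $v$ has none of its old edges, then a restriction is violated or one of the two new edges blocks. Otherwise we use $v'v''$, and $vv'$ does not block.

All four models also provide \emph{selectors}: obligatory men whose old edges never obstruct a solution. Under weak stability these edges form one tie, and otherwise they are free.

\paragraph{Construction.} For $Z\subseteq T$ and $t\in T$, let $s(Z,t)$ be $+$ if $t\in C(Z)$, let it be $-$ if $t\in Z\setminus C(Z)$, and let it be $0$ if $t\notin Z$. A selector $\sigma$ is adjacent to women $a_Z$, one for each $Z\subseteq T$. For each $t$, a selector $\sigma_t$ is adjacent to women $g_t^+,g_t^-,g_t^0$. The other lists are strict, with parentheses denoting an arbitrary order. Men are on the left.
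\[
\begin{array}{rl@{\qquad}rl}
m_Z:& a_Z,\ (g_t^{s(Z,t)}: t\in T),\ b & a_Z:& \sigma,\ m_Z\\
h_t^-:& g_t^-,\ w_t & b:& (m_Z: Z\subseteq T)\\
h_t^0:& g_t^0,\ w_t & g_t^s:& \sigma_t,\ (m_Z: s(Z,t)=s),\ h_t^s\\
 & & w_t:& h_t^-,\ \text{port }t,\ h_t^0
\end{array}
\]
There is no man $h_t^+$. The vertices $b$, $w_t$ and $h_t^0$ are obligatory.

\smallskip\noindent\textbf{Claim:} This gadget implements $C$.

Take a solution for the offer set $S$, in which $\sigma$ is matched to $a_Z$. For $Z'\ne Z$ the edge $m_{Z'}a_{Z'}$ is used, as it would block otherwise. Hence $b$ is matched to $m_Z$. Since no edge of $m_Z$ blocks, each $\sigma_t$ is matched to $g_t^{s(Z,t)}$. Each man $h_t^s$ with $s\neq s(Z,t)$ then gets his first choice. There are three cases.
\begin{itemize}
\item If $s(Z,t)=+$, then only the port can cover $w_t$.
\item If $s(Z,t)=-$, then $w_t$ is matched to $h_t^-$, as this edge would block otherwise.
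\item If $s(Z,t)=0$, then $h_t^0$ must be matched to $w_t$. Here $t\notin S$, as the port would block otherwise.
\end{itemize}
So the ports used are $C(Z)$, and $C(Z)\subseteq S\subseteq Z$. Consistency gives $C(Z)=C(S)$. Conversely, for $Z=S$ the matching just described is a solution: whenever a man other than a selector prefers a woman to his situation, she has her first choice. \qed
\end{proof}

\section{Classical choice functions}
\label{se:char}

Fix a finite index set $I$. We work with formal integer combinations $\delta=\sum_{A\subseteq I}c_A[A]$. Such a combination is \emph{balanced} if $\sum_Ac_A=0$ and $\sum_{A\ni i}c_A=0$ for each $i\in I$. Its \emph{complement} is $\delta^*=\sum_Ac_A[I\setminus A]$. An \emph{uncrossing} is a combination
\[
[A]+[B]-[A\cup B]-[A\cap B].
\]
Uncrossings are balanced. Complementation preserves both notions.

\begin{definition}
Let $C$ be a choice function and $(S_i)_{i\in I}$ a family of offer sets. Put
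\[
X_t=\{i: t\in S_i\},\quad R_t=\{i: t\in S_i\setminus C(S_i)\},\quad L_j=\{i: |C(S_i)|\ge j\}.
\]
The \emph{defect} of $C$ on this family is the balanced combination
\[
\Delta_C=\sum_{t\in T}\bigl([X_t]-[R_t]\bigr)-\sum_{j=1}^k\bigl([L_j]-[\emptyset]\bigr).
\]
The \emph{full defect} is the defect on the family of all subsets of $T$.
\end{definition}

We prove additivity in the generality needed later. A \emph{market} is a gadget in which each vertex $v$ has, instead of a list, an admissible choice function $C_v$ on its incident edges and ports. We still call the two sides men and women. For a set $M$ of edges and ports from $S$, let $M_v$ be its part at $v$. The set $M$ is \emph{stable for} $S$ if $C_v(M_v)=M_v$ for all $v$, and every edge or port from $S$ that is not in $M$, say $e$, has an end $v$ with $e\notin C_v(M_v\cup\{e\})$. The market \emph{realizes} $C$ if for each $S$ some stable set uses exactly the ports in $C(S)$. Since only one stable set is required, adding forced or forbidden edges would not help a market to realize anything. A strict list is the special case in which $C_v$ picks the best offer.

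\begin{lemma}\label{le:glue}
Let a market realize $C$. Then there are offer sets $O_v(S)$, for all vertices $v$ and all $S\subseteq T$, with the following property. For every family $(S_i)_{i\in I}$,
\[
\Delta_C=\sum_{\text{women }w}\Delta_w+\sum_{\text{men }u}\Delta_u^*+(\text{a sum of uncrossings}),
\]
where $\Delta_v$ is the defect of $C_v$ on $(O_v(S_i))_{i\in I}$.
\end{lemma}

\begin{proof}
For each $S$ fix a stable set $M$ that uses the ports in $C(S)$. Assign each unused edge, and each unused port from $S$, to one end that rejects it. Let $O_v(S)$ consist of $M_v$ and everything assigned to $v$. Substitutability gives $C_v(O_v(S))\subseteq M_v$, and size-monotonicity gives equality.

Write $X_{v,e}$, $R_{v,e}$ and $L_{v,j}$ for the sets defining $\Delta_v$. An edge $e=uw$ is either used or assigned to exactly one end. Therefore $I\setminus X_{u,e}=R_{w,e}$ and $I\setminus R_{u,e}=X_{w,e}$, so the terms of $e$ in $\Delta_w$ and $\Delta_u^*$ cancel. A port $t$ contributes $[X_t]-[R_t]$. Consequently
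\[
\Delta_C-\sum_w\Delta_w-\sum_u\Delta_u^*=\sum_{A\in\mathcal F}[A]-\sum_{A\in\mathcal L}[A].
\]
Here the multiset $\mathcal F$ consists of the sets $L_{w,j}$, the sets $I\setminus L_{u,j}$ and $k$ copies of $\emptyset$, while $\mathcal L$ is the chain formed by the sets $L_j$ and some copies of $\emptyset$ and $I$.

The left side is balanced. So $\mathcal F$ and $\mathcal L$ have equally many members and cover each index equally often. Repeatedly replace two incomparable members of $\mathcal F$ by their union and intersection. This preserves these numbers and increases $\sum_A|A|^2$, so it ends in a chain. A chain is determined by these numbers, hence the result is $\mathcal L$. \qed
\end{proof}

\begin{theorem}\label{th:char}
A choice function on $k$ contracts is classical if and only if its full defect is a sum of uncrossings. In that case it is implemented by a gadget with strict lists, no restricted or parallel edges, maximum degree three and $O(k4^k)$ vertices.
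\end{theorem}

\begin{proof}
($\Rightarrow$) By Lemma~\ref{le:glue}, it suffices to treat an agent who picks the best offer from a list $e_1,\dots,e_d$. Let $B_j=X_{e_1}\cup\dots\cup X_{e_j}$ and $B_0=\emptyset$. Then $R_{e_j}=B_{j-1}\cap X_{e_j}$, $L_1=B_d$, and all other $L_j$ are empty. The defect is thus
\[
\sum_{j=1}^d\bigl([B_{j-1}]+[X_{e_j}]-[B_{j-1}\cup X_{e_j}]-[B_{j-1}\cap X_{e_j}]\bigr).
\]
This argument applies to any family of offer sets, not only the full one.

($\Leftarrow$) Let $I=2^T$, and let the full defect be the sum of the uncrossings of incomparable pairs $A_g,B_g$ for $g=1,\dots,N$. Rearranging gives
\begin{multline*}
k[\emptyset]+\sum_t[X_t]+\sum_g\bigl([A_g\cup B_g]+[A_g\cap B_g]\bigr)\\
=\sum_t[R_t]+\sum_j[L_j]+\sum_g\bigl([A_g]+[B_g]\bigr).
\end{multline*}
Pair each term on the left with an equal term on the right.

\paragraph{Construction.} For the left terms $X_t$, $A_g\cup B_g$ and $A_g\cap B_g$, create one man each, labelled by that set, and one woman each, his \emph{home}. Call these women $w_t$, $w_g^1$ and $w_g^2$. A man ranks his home first. The rest of his list depends on the right term paired with his term: it is $w_t$ for $R_t$, it is empty for $L_j$, and it is $w_g^1,w_g^2$ for $A_g$ or $B_g$. He is a \emph{visitor} of these women.

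Every woman ranks her home edge last. Woman $w_t$ ranks her visitor first and port $t$ next. Women $w_g^1$ and $w_g^2$ prefer the visitor for $A_g$ to the one for $B_g$. A right term paired with one of the $k$ initial empty sets has no visitor.

\smallskip\noindent\textbf{Claim:} For each $S$, some stable matching uses exactly the ports in $C(S)$.

Call a man \emph{away} if $S$ belongs to his label. Match all other men to their homes. Match $w_t$ by her port if $t\in C(S)$, and to her visitor if $t\in S\setminus C(S)$; the latter holds exactly when he is away. If one visitor of $g$ is away, give him $w_g^1$. If two are, give $w_g^1$ to the preferred one and $w_g^2$ to the other. Away men paired with a term $L_j$ stay unmatched.

By the choice of labels, a woman receives a port or a visitor exactly when her own man is away. So this is a matching, and no home edge blocks it. A visitor holding $w_g^2$ has lost $w_g^1$ to a better man, and an unused port from $S$ has lost to a visitor. This proves the claim, and the Rural Hospitals Theorem shows that the gadget implements $C$.

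Parallel edges arise only if $X_t$ is paired with $R_t$. Then $t$ is always rejected, and we may delete the home edge of $w_t$. Finally, for distinct $i,i'\in I$ consider the quantity $-\sum_{A\ni i,i'}c_A$. It is at most $k$ for the defect, since $R_t\subseteq X_t$. For each of the $N$ uncrossings it is nonnegative, and it equals $1$ for some pair $i,i'$. Hence $N\le k4^k$, and the gadget has $2k+4N$ vertices. \qed
\end{proof}

In particular, every defect $\sum_Ac_A[A]$ of a classical function satisfies $\sum_Ac_A\rho(A)\ge0$ for all submodular functions $\rho$ on $I$. A gadget is in effect a proof of this inequality from submodularity alone.

\section{Building blocks for substitutable markets}
\label{se:blocks}

Admissible functions satisfy weaker inequalities. For a balanced $\delta=\sum_Ac_A[A]$ and a nonempty $J\subseteq I$, define
\[
\mu_\delta(J)=-\sum_{A\supseteq J}c_A,\qquad
\nu_\delta(J)=\sum_{A\cap J\ne\emptyset}c_A=\sum_{\emptyset\ne K\subseteq J}(-1)^{|K|}\mu_\delta(K).
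\]
The last equality is inclusion--exclusion. Call $\delta$ \emph{concordant} if $\mu_\delta$ and $\nu_\delta$ are nonnegative. Both functions vanish on singletons and they agree on pairs. Complementation exchanges them. Uncrossings are concordant.

For a choice function $C$, let $f(S)$ be the disjoint union of $S\setminus C(S)$ and $\{1,\dots,|C(S)|\}$. Then $|f(S)|=|S|$, and the defect of $C$ has
\begin{equation}\label{eq:munu}
\mu(J)=\Bigl|\bigcap_{i\in J}f(S_i)\Bigr|-\Bigl|\bigcap_{i\in J}S_i\Bigr|,\qquad
\nu(J)=\Bigl|\bigcup_{i\in J}S_i\Bigr|-\Bigl|\bigcup_{i\in J}f(S_i)\Bigr|.
\end{equation}
If $C$ is admissible, then $f$ is monotone, so $f(\bigcap S_i)\subseteq\bigcap f(S_i)$ and $f(\bigcup S_i)\supseteq\bigcup f(S_i)$. The numbers $\mu(J)$ and $\nu(J)$ are the gaps in these two inclusions. It follows that \emph{every summand in Lemma~\ref{le:glue} is concordant}.

For $n\ge2$, let $N=\{1,\dots,n\}$ and $I=\{p,q\}\cup N$. Omitting set braces, define
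\[
\Gamma_n=(n-1)\bigl([pq]-[p]-[q]\bigr)+\sum_{i\in N}\bigl([pi]+[qi]-[pqi]\bigr)-[N].
\]
This combination is balanced, and $\Gamma_2$ is Ingleton's expression.

\begin{lemma}\label{le:prime}
If $\Gamma_n$ is a sum of concordant integer combinations, then one summand is $\Gamma_n$ and the others are zero. In particular, $\Gamma_n$ is not a sum of uncrossings.
\end{lemma}

\begin{proof}
The function $\mu_{\Gamma_n}$ equals $1$ on $\{p,q\}$, on the sets $\{p,q,i\}$, and on the subsets of $N$ with at least two elements. Elsewhere it is zero. For nonempty $J\subseteq N$, every set occurring in $\Gamma_n$ meets $\{p,q\}\cup J$, so $\nu_{\Gamma_n}(\{p,q\}\cup J)=0$. By nonnegativity, each summand $\delta$ inherits all these zeros.

Put $\beta=\mu_\delta(\{p,q\})$ and $\delta'=\delta-\beta\Gamma_n$. Then $\mu_{\delta'}(\{p,q\})=0$, and for every nonempty $J\subseteq N$,
\[
0=\nu_{\delta'}(\{p,q\}\cup J)=-\sum_{i\in J}\mu_{\delta'}(\{p,q,i\})+\sum_{K\subseteq J,\ |K|\ge2}(-1)^{|K|}\mu_{\delta'}(K).
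\]
Taking $|J|=1$ shows that $\mu_{\delta'}(\{p,q,i\})=0$. Induction on $|J|$ then shows that $\mu_{\delta'}(J)=0$. So $\mu_{\delta'}$ vanishes. By downward induction on $|A|$, all coefficients of $\delta'$ on nonempty sets $A$ vanish, and balance gives $\delta'=0$. The numbers $\beta$ are nonnegative integers with sum $1$, which proves the first statement. The second follows because $\Gamma_n$ has more than four terms. \qed
\end{proof}

\subsection{No finite set of agents suffices}

\begin{theorem}\label{th:prime}
For every $n\ge2$ there is a greedy choice function of a graphic matroid on $k=4n-1$ contracts such that every market realizing it contains a non-classical agent with at least $k$ contracts.
\end{theorem}

\begin{proof}
\emph{Construction.} The graph has vertices $u,v,w_1,\dots,w_n$. Its edges, in the order of the greedy scan, are
\begin{gather*}
a_i=w_iw_{i+1}\ (i<n),\qquad b_i=uw_i\ (i\le n),\qquad c_i=vw_i\ (i\le n),\\
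z=uv,\qquad y_i\text{ parallel to }b_i\ (i<n).
\end{gather*}
We use $n+2$ offer sets, each containing $z$ and all $y_j$:
\[
\begin{array}{c|l|l|l}
 & \text{further offers} & \text{rejected} & \text{number chosen}\\ \hline
S_p & \text{all }a_j,\ \text{all }b_j & b_2,\dots,b_n,\ \text{all }y_j & n+1\\
S_q & \text{all }a_j,\ \text{all }c_j & c_2,\dots,c_n,\ \text{all }y_j & n+1\\
S_i\ (i<n) & b_i,\ c_i & z,\ y_i & n\\
S_n & b_n,\ c_n & z & n+1
\end{array}
\]
Up to multiples of $[\emptyset]$, the $a_j$ contribute $(n-1)[pq]$ to the defect. The $b_j$ contribute $\sum_i[pi]-(n-1)[p]$, and the $c_j$ contribute $\sum_i[qi]-(n-1)[q]$. Edge $z$ contributes $[I]-[N]$, each $y_i$ contributes $[I]-[pqi]$, and the sets $L_j$ contribute $-n[I]-[pqn]$. By balance, the defect is $\Gamma_n$.

By Lemmas~\ref{le:glue} and~\ref{le:prime}, a realizing market has a woman with defect $\Gamma_n$ or a man with defect $\Gamma_n^*$. Neither is a sum of uncrossings, so by the first half of the proof of Theorem~\ref{th:char} this agent is not classical.

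\smallskip\noindent\textbf{Claim:} The agent has at least $4n-1$ contracts.

Suppose that the agent is a woman. The positive terms of $\Gamma_n$ require $3n-1$ contracts $e$ whose sets $X_e$ are among $\{p,q\}$, $\{p,i\}$, $\{q,i\}$. The $n+1$ sets $\{p,q,i\}$ and $N$ have negative coefficients and are pairwise incomparable, so at most one lies in the chain of her sets $L_j$. Each of the others equals some $R_e$. Since $X_e\supseteq R_e$, these $n$ contracts have not been counted yet.

For a man, the positive terms likewise require $3n-1$ contracts with $I\setminus X_e$ among $\{p,q\}$, $\{p,i\}$, $\{q,i\}$. At most one of $\{p\}$, $\{q\}$ and $N$ lies in the chain of the sets $I\setminus L_j$. The coefficients of the other two sum to at most $-n$, so at least $n$ contracts have $I\setminus R_e$ equal to one of them. Since $I\setminus X_e\subseteq I\setminus R_e$, these contracts are again new. \qed
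\end{proof}

For $n=2$ the graph is $K_4$ with one edge doubled. Among binary matroids this is the only obstruction, in the following sense.

\begin{corollary}
A binary matroid has no $M(K_4)$ minor if and only if all greedy functions of all its parallel extensions are classical.
\end{corollary}

\begin{proof}
($\Leftarrow$) Given an $M(K_4)$ minor, double one of its elements. Put the contracted elements first in the order and add them to the four offer sets above. The defect is still $\Gamma_2$, so this greedy function is not classical.

($\Rightarrow$) Parallel extensions are again binary and have no $M(K_4)$ minor. Such matroids are gammoids, and gammoids are contractions of transversal matroids~\cite{Oxl11}. Take the auction on a graph presenting the transversal matroid. Give the contracted elements the largest budgets, and let the other budgets decrease along the order. Join the man $u_t$ of each uncontracted element to a new woman $w_t$ by two edges, one first and one last in his list. She ranks his last edge first, then port $t$, then his first edge.

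Given $S$, match $u_t$ by his first edge for $t\notin S$, and take a stable matching of the auction on the remaining men. For $t\in S$, use port $t$ if $u_t$ is matched in the auction, and his last edge otherwise. The result is stable, and by Lemma~\ref{le:levels} its ports form the greedy choice from $S$. The Rural Hospitals Theorem completes the proof. \qed
\end{proof}

\subsection{Matroids do not suffice either}

Lemma~\ref{le:prime} forces two pairs of offer sets to be handled by the same agent. We show that a greedy agent puts these two pairs in a strict order, and then arrange such pairs in a cycle.

\begin{lemma}\label{le:order}
Let $C$ be greedy. One can assign a number $\lambda(S,S')$ to each unordered pair of offer sets so that $\lambda(S_p,S_q)>\lambda(S_1,S_2)$ whenever the defect of $C$ on $S_p,S_q,S_1,S_2$ is $\Gamma_2$.
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_k$ be the order and $r$ the rank function. Give the possible elements of $f(S)$ the distinct weights $\omega(t_j)=-(k+1-j)$ and $\omega(j)=k+1-j$. Then
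\[
\varphi(S):=\omega(f(S))=\omega(S)+\sum_{j=1}^kr(S\cap\{t_1,\dots,t_j\})+\sum_{j=1}^k\min(r(S),j)
\]
is submodular. Define $\lambda(S,S')=\omega(f(S)\cap f(S'))-\varphi(S\cap S')$.

Suppose that the defect is $\Gamma_2$, and write $f_i=f(S_i)$. Put
\[
U=S_p\cup S_q,\quad D=S_1\cap S_2,\quad \hat U=f_p\cup f_q,\quad \hat D=f_1\cap f_2.
\]
Since $\mu(\{p,q\})=\nu(\{p,q\})=1$, there are elements $o\in f_p\cap f_q$ and $o'\notin\hat U$ with $f(S_p\cap S_q)=(f_p\cap f_q)\setminus\{o\}$ and $f(U)=\hat U\cup\{o'\}$. Submodularity for $S_p,S_q$ gives $\omega(o)\ge\omega(o')$. The weights are distinct, so
\begin{equation}\label{eq:strict}
\lambda(S_p,S_q)=\omega(o)>\omega(o')=\varphi(U)-\omega(\hat U).
\end{equation}

For $i=1,2$ we have $\nu(\{p,q,i\})=0$, and thus $f(U\cup S_i)=\hat U\cup f_i$. Monotonicity yields $f(U\cup D)\subseteq\hat U\cup\hat D$. The difference $|U\cup D|-|\hat U\cup\hat D|$ is the sum of the coefficients of $\Gamma_2$ on the sets that meet $\{p,q\}$ or contain $\{1,2\}$. These include all sets occurring in $\Gamma_2$, so the difference is zero and $f(U\cup D)=\hat U\cup\hat D$.

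For $i=p,q$ we have $\mu(\{i,1,2\})=0$, and thus $f(S_i\cap D)=f_i\cap\hat D$. Hence $f(U\cap D)\supseteq\hat U\cap\hat D$. No set occurring in $\Gamma_2$ both meets $\{p,q\}$ and contains $\{1,2\}$, so this too is an equality.

Submodularity for $U,D$ now gives $\varphi(U)+\varphi(D)\ge\omega(\hat U)+\omega(\hat D)$. That is, $\varphi(U)-\omega(\hat U)\ge\lambda(S_1,S_2)$, and \eqref{eq:strict} completes the proof. \qed
\end{proof}

\begin{theorem}\label{th:ring}
For every $m\ge6$ divisible by $3$ there is a gross-substitutes choice function on $7m$ contracts such that every market realizing it contains a non-greedy agent with at least $m/9$ contracts.
\end{theorem}

\begin{proof}
\emph{Construction.} Consider the graph on $\mathbb Z$ with vertices $g_i=2i$ and $h_i=2i+1$, and edges
\[
a_i=g_ih_i,\quad b_i=g_ih_{i+1},\quad c_i=h_ih_{i+1},\quad d_i=g_ih_{i+2},\quad e_i=h_ih_{i+3}.
\]
Taking indices modulo $m$ gives a quotient graph with $2m$ vertices and $5m$ edges. These vertices and edges are the contracts. We represent them by columns over $\mathbb Q(x)$, with rows indexed by the residues modulo $2m$. Vertex $j$ gets the unit vector $\mathbf e_j$, and edge $jl$ gets $x^{-j}\mathbf e_j-x^{-l}\mathbf e_l$. Another lift of the same edge gives a multiple of this column; we fix one lift for each edge.

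The value of a set $Y$ of contracts is $-\infty$ if its columns are dependent. Otherwise it is the total weight of $Y$ plus the largest degree in $x$ of a $|Y|\times|Y|$ minor with columns $Y$. For any weights this function is M$^\natural$-concave. Indeed, append an identity matrix. The degrees of the maximal minors form a valuated matroid~\cite{DW92}, and M$^\natural$-concavity is preserved by maximizing over the appended columns and by adding a linear function~\cite{Mur03}.

Give every vertex weight $1/2$. Order the edges by type as $b,c,a,d,e$. Give them weights so large, and so rapidly decreasing in this order, that the edges of any maximizer within $S$ are the greedy choice from the edges of $S$ in the column matroid.

The chosen edges determine which vertices are chosen. Since their columns are independent, each component that they form in the quotient graph is a tree or has exactly one cycle, and minors factor over components. No vertex can be added in a component with a cycle. A tree lifts to a tree on some set $K\subseteq\mathbb Z$, unique up to a shift, and the left kernel of its matrix is spanned by $(x^j)_{j\in K}$. By Cramer's rule, the minor omitting row $j$ has degree $j$ plus a constant. At most one vertex $j\in K$ can be added, and doing so changes the value by $1/2+j-\max K$.

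So the maximizer is unique and defines a gross-substitutes function $C$. It picks edges greedily, and it picks an offered vertex exactly when this is the rightmost vertex of a lifted tree component, possibly a trivial one.

For $i\in\mathbb Z_m$, let the offer sets $D_i$ and $D_i'$ consist of all vertices and the following edges:
\[
\begin{array}{c|l|l}
 & \text{edges offered} & \text{contracts rejected}\\ \hline
D_i & a_i,\ b_{i-1},\ b_i,\ c_i,\ d_{i-1} & a_i,\ d_{i-1},\ g_{i-1},\ g_i,\ h_i\\
D_i' & a_i,\ c_{i-1},\ d_i,\ e_{i-1},\ e_i & e_{i-1},\ g_i,\ h_{i-1},\ h_i,\ h_{i+2}
\end{array}
\]
To verify the last column, note that these edge sets lift to connected graphs on $\{g_{i-1},g_i,h_i,h_{i+1}\}$ and on $\{h_{i-1},g_i,h_i,h_{i+2},h_{i+3}\}$. In each graph the vertices are distinct modulo $2m$, so the edges are chosen as in its graphic matroid. All these offer sets lead to $2m$ chosen contracts.

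\smallskip\noindent\textbf{Claim:} The defect of $C$ on $(S_p,S_q,S_1,S_2)=(D_i,D_i',D_{i+1},D_{i+1}')$ is $\Gamma_2$.

The $2m$ terms $[X_t]=[I]$ of the vertices cancel against the sets $L_j$. The edges offered at least twice are $a_i,b_i,c_i,d_i,e_i,a_{i+1}$, and they contribute
\[
[pq]+[p1]+[p2]+[q1]+[q2]+[12].
\]
The contracts rejected at least twice are $g_i,h_i,g_{i+1},h_{i+1}$, and they contribute $-[pq1]-[pq2]-2[12]$. So the defect agrees with $\Gamma_2$ on all sets with at least two elements. Balance determines the remaining coefficients, which proves the claim.

\smallskip
Now let a market realize $C$, and take the sets $O_v(S)$ from Lemma~\ref{le:glue}. Write $\mu_v(S,S')\ge0$ for the value of $\mu$ that \eqref{eq:munu} gives for $C_v$ on the pair $O_v(S),O_v(S')$. By Lemma~\ref{le:prime}, the whole defect on the $i$th quadruple comes from one agent $v_i$. This is the only agent $v$ with $\mu_v(D_i,D_i')=1$, and also the only one with $\mu_v(D_{i+1},D_{i+1}')=1$. Hence all the $v_i$ are the same agent $v$.

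Suppose that $C_v$ is greedy, and put $\lambda_i=\lambda(O_v(D_i),O_v(D_i'))$. If $v$ is a woman, then Lemma~\ref{le:order} gives $\lambda_i>\lambda_{i+1}$ for all $i\in\mathbb Z_m$. If $v$ is a man, then his defect is $\Gamma_2^*$, which is $\Gamma_2$ with the pairs $\{p,q\}$ and $\{1,2\}$ exchanged. Then $\lambda_i<\lambda_{i+1}$ for all $i\in\mathbb Z_m$. Both are impossible.

It remains to count the contracts of $v$. If $i\ne j$ are multiples of $3$, then no contract is rejected from both $D_i$ and $D_j'$, and no edge is offered in both. So $\mu$ vanishes on this pair for $C$, and therefore for every agent. Thus the matrix $(\mu_v(D_i,D_j'))$, indexed by the multiples of $3$ in $\mathbb Z_m$, is an identity matrix of order $m/3$. If $v$ has $k_v$ contracts, then \eqref{eq:munu} writes it as a sum of $3k_v$ matrices of rank at most one: one for each contract, and one for each possible element of $f$. Hence $k_v\ge m/9$. \qed
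\end{proof}

\section{Conclusion}

For bipartite gadgets, each of the nine combinations of a stability notion with a type of restricted edge either adds no choice function to ordinary marriage or yields all consistent ones. Admissible functions lie strictly between these two extremes, and no finite set of admissible agents generates them, even together with all greedy agents.

We do not know whether gross-substitutes agents generate all admissible functions, or whether non-bipartite gadgets with strict lists implement more functions than bipartite ones. It would also be interesting to know whether gammoids are the only matroids all of whose parallel extensions have only classical greedy functions.

\end{document}
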